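# ON SEMIPARAMETRIC EFFICIENCY IN THE REPEATED MEASUREMENTS MODEL: EXPONENTIAL TAILS AND THE GAUSSIAN CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two measurements of a latent variable are observed with independent errors that share an unknown, possibly asymmetric, law. We show that a cubic identity and a symmetry of the joint characteristic function generate all local restrictions of this model. The result is proved at Gaussian laws, and at laws with exponential-type tails whose characteristic functions decay regularly in a strip. The latter include Laplace, bilateral gamma and logistic errors with a Gaussian latent variable. At all these laws we obtain semiparametrically efficient estimators of moments of the latent and error distributions. When the decay is polynomial, with exponents above $3/2$ for the errors and above $1$ for the latent variable, we find the exact Sobolev smoothness that guarantees regular root-$n$ estimability of linear functionals. At that smoothness we attain the efficiency bound with a data-driven bandwidth. At Gaussian laws the bound has a closed form, and ignorance of the error law at most doubles it.

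## 1. Introduction

This paper studies efficient estimation in the repeated measurements model, in which a latent variable $X$ is observed twice with independent errors of unknown law. Kotlarski's (1967) lemma identifies the laws of $X$ and of the errors, and Li and Vuong (1998, hereafter LV) turned the lemma into an estimator. The method is now standard in work on earnings dynamics (Bonhomme and Robin, 2010) and auctions (Krasnokutskaya, 2011).

Most of the theory concerns densities. Convergence rates are given by Comte and Kappus (2015), Kurisu and Otsu (2022a), Chen and Zhang (2025) and Capitao-Miniconi, Gassiat and Lehéricy (2024), and confidence bands by Kato, Sasaki and Ura (2021). Our starting point is Kurisu and Otsu (2022b). They study linearizations of the LV density estimators, propose inference based on subsamples, and list limit theorems for functionals as an open question.

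For functionals, Hausman, Newey, Ichimura and Powell (1991) treat polynomials, and Schennach (2004) gives sufficient conditions for root-$n$ estimation of nonlinear moments. Escanciano (2020) obtains irregularity results from the submodel with known errors. Closest to the present work, Argañaraz and Escanciano (2026) characterize orthogonal moments through score operators and construct them for moments of $X$. Efficiency in deconvolution with a known error law is treated by Söhl and Trabs (2012) and Trabs (2015). To our knowledge, the corresponding questions for an unknown error law have remained open. Which functionals can be estimated at the root-$n$ rate, what is the smallest asymptotic variance, and how can it be attained?

These questions matter because the model is heavily overidentified. The LV formula uses the joint characteristic function only near one line in the plane. To use the rest optimally, one needs a list of restrictions and a proof that the list is complete. Completeness is the difficult part. A perturbation of the observed law that respects the restrictions splits formally into contributions of $X$ and of the two errors. These contributions need not come from functions, and they can nearly cancel, so they must be approximated jointly.

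We obtain three results.

First, we describe the tangent space exactly (Theorem 1). Its orthogonal complement is spanned by the linearizations of two explicit families of identities. This holds at Gaussian laws and under Assumption E below, which requires exponential-type tails and regular decay of the characteristic functions in a strip. As a consequence, a ridge regression on the identities makes a regular, asymptotically linear estimator efficient, provided that its influence function can be estimated (Theorem 2).

Second, suppose that Assumption E holds and that the characteristic functions of $X$ and of the errors decay exactly like $|u|^{-\beta_x}$ and $|u|^{-\beta_\epsilon}$, with $\beta_x>1$ and $\beta_\epsilon>3/2$. Then $E[g(X)]$ has a regular root-$n$ estimator for every $g$ in the Sobolev space $H^s$ if and only if
$$s\ \ge\ \beta_\epsilon+\min\{1,(\beta_\epsilon+1-\beta_x)_+\}.$$
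With known errors the threshold is $\beta_\epsilon$. Our estimator is efficient at the threshold itself and uses no knowledge of the exponents. It yields confidence intervals from the full sample. There is a parallel result for the error law (Theorem 3).

Third, at Gaussian laws we compute the bound in closed form (Theorem 4). It is at most twice the bound with known errors. For Hermite polynomials, the variance of the LV estimator exceeds it by a factor that grows geometrically with the degree.

Several ingredients are classical. Our cubic identity is the hexagon condition of web geometry (Blaschke and Bol, 1938), and such differencing is common in characterization theory (Kagan, Linnik and Rao, 1973). Reaching efficiency through a growing set of moment conditions goes back to Chamberlain (1987) and Newey (1988). Our initial estimator combines the LV formula with a variant based on the difference of the measurements (see Evdokimov and White, 2012), and it splits the sample as in Schick (1986).

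All limit statements are at a fixed law and along local paths through it. We do not prove efficiency for polynomial tails, or for Gaussian errors with non-Gaussian $X$.

Section 2 contains the main results, Section 3 the applications, and the Appendix the proofs.

**Notation.** Let $\langle u\rangle=(1+u^2)^{1/2}$ and $f^{\rm ft}(u)=\int e^{\mathrm iu\cdot x}f(x)dx$. The space $H^s$ consists of the real $g$ with $\langle u\rangle^sg^{\rm ft}\in L^2$, and $C_c$ of the continuous functions with compact support. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The empirical mean is $P_n$, the norm of $L^2(P)$ is $\|\cdot\|_P$, and $L^2_0(P)$ is the subspace of mean zero functions.

## 2. Tangent space and efficient estimation

### 2.1. Setup

We observe $n$ independent copies of $Y=(Y_1,Y_2)$, where
$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2. \tag{1}$$

**Assumption M.** *$X,\epsilon_1,\epsilon_2$ are independent, $\epsilon_1$ and $\epsilon_2$ have the law of $\epsilon$, the densities $f_X$ and $f_\epsilon$ are bounded and continuous, $E[\epsilon]=0$, and $E|Y_1|^4<\infty$.*

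Assumption M defines the model. The later assumptions concern only the true law and are not used by the estimators. Let $P$ and $p$ be the law and density of $Y$. Its characteristic function is
$$\psi(u_1,u_2)=\varphi_X(u_0)\varphi_\epsilon(u_1)\varphi_\epsilon(u_2),\qquad u_0:=u_1+u_2 .$$
The subscript $0$ will likewise denote the sum of the coordinates of other vectors.

Take nonnegative $\nu,\nu'\in C_c$ with $\int x\nu'(x)dx=0$, and put
$$\alpha=\nu-\Big(\int\nu\Big)f_X,\qquad \eta=\nu'-\Big(\int\nu'\Big)f_\epsilon .$$
The path $(f_X+t\alpha,f_\epsilon+t\eta)$ stays in the model for small $t\ge0$. These directions form a convex cone, whose linear span we call $\mathcal D$. The derivative of $p$ along the path is the function $\mathcal A(\alpha,\eta)$ with Fourier transform
$$\alpha^{\rm ft}(u_0)\varphi_\epsilon(u_1)\varphi_\epsilon(u_2)+\varphi_X(u_0)\{\eta^{\rm ft}(u_1)\varphi_\epsilon(u_2)+\varphi_\epsilon(u_1)\eta^{\rm ft}(u_2)\}. \tag{2}$$
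The score is $S_{\alpha,\eta}=\mathcal A(\alpha,\eta)/p$. It is bounded under Assumption E or G below. The tangent space $\mathcal T$ is the closure of $\{S_{\alpha,\eta}:(\alpha,\eta)\in\mathcal D\}$ in $L^2(P)$.

The parameters of interest are $\theta_X=E[g(X)]$ and $\theta_\epsilon=E[g(\epsilon)]$. Their derivatives along the path are $\dot\theta=\int g\alpha$ and $\dot\theta=\int g\eta$. The efficiency bound for a parameter $\theta$ is
$$\mathcal V=\sup_{(\alpha,\eta)\in\mathcal D\setminus\{0\}}\dot\theta(\alpha,\eta)^2/\|S_{\alpha,\eta}\|_P^2 .$$
An estimator is *regular* if $\sqrt n$ times its error has a limit law under $t=n^{-1/2}$ that is the same for all these paths. We use the convolution theorem for convex tangent cones (van der Vaart, 1998, Theorem 25.20). It states that, if $\mathcal V<\infty$, this limit law is the convolution of $N(0,\mathcal V)$ with some probability law. A regular estimator with limit $N(0,\mathcal V)$ is *efficient*.

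### 2.2. The restrictions of the model

Every law in the model satisfies, for all $u_1,u_2,t$,
$$\begin{aligned}&\psi(u_1+t,u_2)\,\psi(u_1-t,u_2+t)\,\psi(u_1,u_2-t)\\&\qquad=\psi(u_1-t,u_2)\,\psi(u_1+t,u_2-t)\,\psi(u_1,u_2+t),\end{aligned} \tag{3}$$
$$\psi(u_1,u_2)=\psi(u_2,u_1). \tag{4}$$
Indeed, both sides of (3) consist of the same nine factors.

Let $D_1(\psi),D_2(\psi),\dots$ enumerate the real and imaginary parts of the differences between the two sides of (3) and (4), at rational arguments. Let $\xi_k(y)$ be the derivative of $D_k$ at $\psi$ in the direction $u\mapsto e^{\mathrm iu\cdot y}-\psi(u)$. The $\xi_k$ are uniformly bounded trigonometric polynomials with mean zero. Write $\mathcal N$ for their closed span in $L^2_0(P)$.

**Assumption E.** *There is a finite measure $\mu$ on $\mathbb R^2$, invariant under exchange of coordinates, whose support has a compact convex hull $\Lambda$ with $0$ in its interior, such that the following hold.*

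**(i)** *$1/p(y)\asymp m(y):=\int e^{2\lambda\cdot y}\mu(d\lambda)$.*

**(ii)** *There are positive even functions $W_\epsilon,W_x$, nonincreasing on $[0,\infty)$, such that, uniformly in $u\in\mathbb R$ and $\lambda\in\Lambda$,*
$$|\varphi_\epsilon(u-\mathrm i\lambda_1)|^2\asymp W_\epsilon(u),\qquad|\varphi_X(u-\mathrm i\lambda_0)|^2\lesssim W_x(u).$$
*Either (a) $W_x\lesssim W_\epsilon$, or (b) $W_\epsilon\lesssim W_x$ and the bound on $\varphi_X$ is two-sided.*

**(iii)** *With $M=\max\{W_\epsilon,W_x\}$, we have $W_\epsilon(u+1)\asymp W_\epsilon(u)$, $M(u+1)\asymp M(u)$, $\int u^2W_\epsilon(u)du<\infty$, and*
$$\int\min\{\langle s\rangle,\langle v-s\rangle\}^2\,W_\epsilon(s)W_x(v-s)\,ds\lesssim M(v). \tag{5}$$

**Assumption G.** *$X$ and $\epsilon$ are Gaussian, with variances $\sigma_x^2,\sigma_\epsilon^2>0$.*

**Theorem 1.** *[Tangent space] Suppose that Assumption M and either E or G hold. Then*
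$$L^2_0(P)=\mathcal T\oplus\mathcal N$$
*is an orthogonal decomposition. Moreover, $\mathcal T$ contains the score of every path in the model that is differentiable in quadratic mean at $P$.*

In the terminology of Chen and Santos (2018), identities (3) and (4) account for all local overidentification. The second statement shows that our particular choice of paths loses no scores.

**Remark 1.** Here are laws that satisfy Assumption E. Let $\epsilon$ be centered bilateral gamma with shapes $k_\pm\ge1$ and rates $\gamma_\pm$. This includes the symmetric and asymmetric Laplace laws. Alternatively, let $\epsilon$ be standard logistic, for which we set $k_\pm=\gamma_\pm=1$ in describing the tails.

In either case $1/f_\epsilon(x)\asymp\int e^{2\lambda x}\mu_1(d\lambda)$ for a measure $\mu_1$ on $[-\gamma_-/2,\gamma_+/2]$. At each endpoint, $\mu_1$ has an atom if $k_\pm=1$, and otherwise a density of order $(\text{distance})^{k_\pm-2}$. Let $\gamma=\max\gamma_\pm$. If $E[e^{2\gamma|X|}]<\infty$, then $p(y)\asymp f_\epsilon(y_1)f_\epsilon(y_2)$, so (i) holds with $\mu=\mu_1\otimes\mu_1$.

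Take $W_\epsilon=\langle u\rangle^{-2(k_++k_-)}$ for the first family and $W_\epsilon=\langle u\rangle^2e^{-2\pi|u|}$ for the logistic law. Then $X$ may be Gaussian, or gamma with shape above $1$ and rate above $2\gamma$. With bilateral gamma errors, $X$ may also have any compactly supported density with $|\varphi_X|^2\lesssim W_\epsilon$. In particular, $\varphi_X$ may have zeros.

To check (5) when $M$ is a power of $\langle u\rangle$, assign the smaller envelope to the smaller argument. Up to a constant this only increases the integrand, and the larger argument is at least $|v|/2$ in absolute value. For logistic errors with Gaussian $X$, use $W_\epsilon(s)\lesssim W_\epsilon(v)e^{C|v-s|}$.

**Remark 2.** The latent variable may also have heavier tails than the errors. Let $X$ and $\epsilon$ be Laplace with rates $\gamma_x$ and $\gamma$, where $\gamma_x\ne2\gamma$. The convex function $x\mapsto\gamma_x|x|+\gamma|y_1-x|+\gamma|y_2-x|$ has slopes bounded away from zero, so $1/p(y)$ is comparable to the exponential of its minimum. By linear programming duality, Assumption E holds with $\mu$ placed on the vertices of $\{|2\lambda_1|,|2\lambda_2|\le\gamma,\ |2\lambda_0|\le\gamma_x\}$.

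### 2.3. An efficient estimator

We start from an estimator $\tilde\theta$ and an estimate $\hat\ell$ of its influence function.

**Assumption L.** *For some $\ell\in L^2_0(P)$, $\tilde\theta-\theta=P_n\ell+o_p(n^{-1/2})$. There are nonrandom $\ell_n\to\ell$ in $L^2(P)$ and $c>0$ such that $P_n(\hat\ell-\ell_n)^2=O_p(n^{-c})$.*

Let $\hat\psi$ be the empirical characteristic function and $K=\lceil\log n\rceil$. Put $D=(D_1,\dots,D_K)'$ and $\xi=(\xi_1,\dots,\xi_K)'$, and let $\hat\xi$ be $\xi$ with $\hat\psi$ in place of $\psi$. Define
$$\hat\pi=(P_n\hat\xi\hat\xi'+K^{-1}I)^{-1}P_n\hat\xi\hat\ell,\qquad\hat\theta=\tilde\theta-\hat\pi'D(\hat\psi),\qquad\hat{\mathcal V}=P_n(\hat\ell-\hat\pi'\hat\xi)^2. \tag{6}$$

**Theorem 2.** *[Efficient correction] Suppose that Assumptions M and L hold. Let $\ell^*$ be the projection of $\ell$ on the orthogonal complement of $\mathcal N$.*

**(i)** *We have $\hat\theta-\theta=P_n\ell^*+o_p(n^{-1/2})$ and $\hat{\mathcal V}\overset p\to\|\ell^*\|_P^2\le\|\ell\|_P^2$.*

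**(ii)** *Suppose also that Assumption E or G holds, and that $\dot\theta(\alpha,\eta)=E[\ell S_{\alpha,\eta}]$ on $\mathcal D$. Then $\|\ell^*\|_P^2=\mathcal V$ and $\hat\theta$ is efficient.*

Whenever $\ell^*\ne0$, part (i) shows that the Wald interval with standard error $(\hat{\mathcal V}/n)^{1/2}$ has asymptotically exact coverage. This does not require Assumption E or G.

## 3. Applications

### 3.1. Moments

The $k$th cumulant of $X$ equals the joint cumulant of $(Y_1,Y_2,\dots,Y_2)$, with $k$ entries. Subtracting it from the $k$th cumulant of $Y_2$ gives that of $\epsilon$. Hence, for a polynomial $g$, both $\theta_X$ and $\theta_\epsilon$ are polynomials in moments of $Y$. Let $\tilde\theta$ be the sample analog, and let $\hat\ell$ be the plug-in estimate of its delta-method influence function. Under Assumption E or G all moments are finite, and the conditions of Theorem 2 follow from the delta method and the chain rule.

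**Corollary 1.** *Suppose that Assumption M and either E or G hold. For every polynomial $g$, the estimators (6) of $\theta_X$ and $\theta_\epsilon$ are efficient, and $\hat{\mathcal V}\overset p\to\mathcal V$.*

### 3.2. Ordinary smooth case

**Assumption OS.** *For some $\beta_\epsilon>3/2$ and $\beta_x>1$,*
$$|\varphi_\epsilon(u)|\asymp\langle u\rangle^{-\beta_\epsilon},\qquad|\varphi_\epsilon'(u)|\lesssim|\varphi_\epsilon(u)|,\qquad|\varphi_X(u)|\lesssim\langle u\rangle^{-\beta_x}.$$
*If $\beta_x<\beta_\epsilon$, the last bound is two-sided.*

A supersmooth $X$ satisfies the last bound for every $\beta_x$. Set
$$\kappa=\beta_\epsilon+\min\{\beta_x,\beta_\epsilon\},\qquad s_X=\max\{\beta_\epsilon,\kappa+1-\beta_x\},\qquad s_\epsilon=\kappa+1-\beta_\epsilon .$$

To construct the initial estimator, let
$$(R_1,T_1)=(Y_1-E[Y_1],\,Y_1-Y_2),\qquad(R_2,T_2)=(Y_2-Y_1,\,Y_2).$$
Put $c_k(u)=E[e^{\mathrm iuT_k}]$, $d_k(u)=\mathrm iE[R_ke^{\mathrm iuT_k}]$ and $q=\varphi_\epsilon'/\varphi_\epsilon$. Independence gives $c_1=|\varphi_\epsilon|^2$, $c_2=\varphi_X\varphi_\epsilon$ and $d_k=qc_k$. Therefore
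$$q=h_1d_1+h_2d_2,\qquad h_k=\bar c_k/Q,\qquad Q=|c_1|^2+|c_2|^2\asymp\langle u\rangle^{-2\kappa}. \tag{7}$$

Split the sample into two halves. On half $j$, compute the sample analogs $\hat c_k^{(j)},\hat Q^{(j)},\hat q^{(j)}$, centering $Y_1$ at its mean on that half. Define
$$\hat U_j=\sup\Big\{U:\int_0^U\frac{dv}{\hat Q^{(j)}(v)}\le n\Big\},\qquad\hat\varphi_\epsilon^{(j)}(u)=\exp\int_0^u\hat q^{(j)}(v)dv .$$
The bandwidth is $1/\hat U_j$. With $g^*(u)=g^{\rm ft}(-u)/(2\pi)$, the initial estimators are
$$\tilde\theta_X=\frac12\sum_{j=1}^2\int_{|u|\le\hat U_j}g^*\,\frac{\hat c_2^{(3-j)}}{\hat\varphi_\epsilon^{(j)}}\,du,\qquad\tilde\theta_\epsilon=\frac12\sum_{j=1}^2\int_{|u|\le\hat U_j}g^*\hat\varphi_\epsilon^{(j)}\,du. \tag{8}$$
Their linear terms are built from
$$\zeta(v)=\sum_{k=1}^2h_k(v)\{\mathrm iR_k-q(v)\}e^{\mathrm ivT_k}-\mathrm ih_1(v)c_1(v)R_1,$$
$$\ell_X^J=\int_{|u|\le J}g^*(u)\Big\{\frac{e^{\mathrm iuY_2}-c_2(u)}{\varphi_\epsilon(u)}-\varphi_X(u)\int_0^u\zeta\Big\}du,\qquad\ell_\epsilon^J=\int_{|u|\le J}g^*(u)\varphi_\epsilon(u)\Big\{\int_0^u\zeta\Big\}du .$$
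Let $\hat\ell$ be the full-sample plug-in version of $\ell^J$ with $J=\log n$, using $\varphi_X=c_2/\varphi_\epsilon$. Set it to zero if a denominator vanishes.

**Lemma 1.** *[Asymptotic linear forms] Suppose that Assumptions M and OS hold. If $g\in H^{s_X}$, then $\ell_X^J$ has a limit $\ell$ in $L^2(P)$ as $J\to\infty$, and $\tilde\theta_X$ satisfies Assumption L. If $g\in H^{s_\epsilon}$, the same holds for $\ell_\epsilon^J$ and $\tilde\theta_\epsilon$.*

**Theorem 3.** *[Exact threshold] Suppose that Assumptions M and OS hold, and that Assumption E holds with $W_\epsilon=\langle u\rangle^{-2\beta_\epsilon}$ and $W_x=\langle u\rangle^{-2\beta_x}$.*

**(i)** *For every $g\in H^{s_X}$, the bound for $\theta_X$ is finite, the estimator (6) based on (8) is efficient, and $\hat{\mathcal V}\overset p\to\mathcal V$. The same holds for $\theta_\epsilon$ and every $g\in H^{s_\epsilon}$.*

**(ii)** *Let $0\le s<s_\epsilon$. For all $g$ in a dense $G_\delta$ subset of $H^s$, the bound for $\theta_\epsilon$ is infinite and no regular estimator exists.*

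**(iii)** *The conclusion of (ii) holds for $\theta_X$ when $0\le s<\beta_\epsilon$. It holds for all $0\le s<s_X$ if $|\varphi_X(u)|\asymp|u|^{-\beta_x}$ for large $|u|$.*

**Remark 3.** With a known error law, the threshold for $\theta_X$ is $\beta_\epsilon$. Sufficiency follows by averaging $\int g^*e^{\mathrm iuY_2}/\varphi_\epsilon\,du$. Necessity follows from the first perturbation in Section A.4, which leaves $f_\epsilon$ fixed. Thus, for exact polynomial decay, not knowing the error law costs one derivative when $\beta_x\le\beta_\epsilon$, and none when $\beta_x\ge\beta_\epsilon+1$. With Laplace errors, $s_X=2$ for Gaussian $X$ and $s_X=3$ for the Laplace $X$ of Remark 2.

### 3.3. Gaussian case

Let $H_k$ be the Hermite polynomials, orthonormal under $N(0,1)$. Let $r=2\sigma_x^2/(2\sigma_x^2+\sigma_\epsilon^2)$ be the reliability of the averaged measurement.

**Theorem 4.** *[Closed form] Suppose that Assumptions M and G hold, and let $g(x)=\sum_kg_kH_k((x-E[X])/\sigma_x)$ with $\sum_k g_k^2<\infty$. The bound for $\theta_X$ is*
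$$\mathcal V=\frac{g_1^2}{r}+\sum_{k\ge2}\frac{g_k^2}{r^k}\Big\{1-\frac{2(1-r)^k}{(2-r)^k+(-r)^k}\Big\}^{-1}.$$
*With a known error law it is $\mathcal V_0=\sum_{k\ge1}g_k^2r^{-k}$. We have $\mathcal V_0\le\mathcal V\le2\mathcal V_0$, and $2$ is the smallest constant valid for all $g$ and $r$.*

**Remark 4.** Differentiating the LV estimator of $\log\varphi_X$ at zero gives the sample cumulants of Section 3.1. At a Gaussian law, the influence function of the $k$th one is the Wick product of the centered $Y_1$ and $k-1$ copies of the centered $Y_2$. For the functional with $g_k=1$ and all other coefficients zero, Wick's formula then gives the asymptotic variance
$$k^{-1}\rho^{-k}\{1+(k-1)\rho^2\},\qquad\rho=r/(2-r).$$
Its ratio to $\mathcal V$ is of order $(2-r)^k$. For $\sigma_x=\sigma_\epsilon$, the LV variance and the bound are $7$ and $5.1$ at $k=4$, and $88$ and about $25.6$ at $k=8$. The estimator of Corollary 1 removes this loss.

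## Appendix A. Proofs

### A.1. Proof of Theorem 1

We first prove a Hardy inequality for sums of three functions.

**Lemma 2.** *Let $\omega$ be positive, even and nonincreasing on $[0,\infty)$, with $\omega(u+1)\asymp\omega(u)$, and let $\tau>0$. Let $F(u,s)=B(u)+B_1(u+s)+B_2(s)$ with continuous complex summands, and put*
$$\mathcal E=\int_{\mathbb R}\int_{|s|\le2\tau}|F(u,s)|^2\omega(u)\,ds\,du<\infty .$$
*Then there are $c,d\in\mathbb C$ such that*
$$\int|B(u)-cu-d|^2\omega(u)\langle u\rangle^{-2}du\le C\mathcal E,$$
*where $C$ depends only on $\omega$ and $\tau$.*

*Proof.* For $|t|\le\tau$, define
$$G(u,t)=\frac1{2\tau}\int_{-\tau}^\tau\{F(u+t,s-t)-F(u,s)\}ds=B(u+t)-B(u)+e(t),$$
where $e(t)$ does not depend on $u$. Then $\int|G(u,t)|^2\omega(u)du\lesssim\mathcal E$, uniformly in $t$. Subtracting a linear function from $B$ and changing $e$ accordingly, we may assume $e(\tau)=0$. Integrating over $u\in[0,\tau]$ gives
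$$\tau e(t)=\int_0^\tau G(u,t)du-\int_0^tG(u,\tau)du,$$
so $|e(t)|^2\lesssim\mathcal E$. Hence $\int_0^\tau\int_0^\tau|B(u)-B(u')|^2du\,du'\lesssim\mathcal E$. After subtracting a constant, $\int_0^\tau|B|^2\lesssim\mathcal E$.

For $u\in[0,\tau]$ and $k\ge0$, telescoping and the monotonicity of $\omega$ give
$$|B(u+k\tau)|\,\omega(u+k\tau)^{1/2}\le|B(u)|\,\omega(0)^{1/2}+\sum_{j<k}|G(u+j\tau,\tau)|\,\omega(u+j\tau)^{1/2}.$$
Apply Hardy's inequality $\sum_{k\ge1}(k^{-1}\sum_{j=1}^kx_j)^2\le4\sum_j x_j^2$ and integrate over $u$. The negative half-line is treated in the same way. ∎

Steps 1 to 5 are under Assumption E. Let $\Omega$ be the interior of $\Lambda$. For $\lambda\in\Omega$, some finite set of support points of $\mu$ has $\lambda$ in the interior of its convex hull. This gives
$$e^{2\lambda\cdot y}\le C e^{-\delta|y|}m(y) \tag{9}$$
for some $C,\delta>0$, locally uniformly in $\lambda$. In particular, $E[e^{\lambda\cdot Y}]<\infty$ on $2\Omega\supset\Lambda$. We write $z_j=u_j-\mathrm i\lambda_j$ for $j=0,1,2$.

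**Step 1: Scores.** A nonnegative function in $C_c$ is dominated by a finite linear combination of translates of $f_X$, and also by one of translates of $f_\epsilon$. By E(i), each translate of $p$ is comparable to $p$. The density of $Y$ along one of our paths is therefore a polynomial in $t$ with coefficients bounded by $Cp$. So the path is differentiable in quadratic mean, with a bounded score.

Along any path in the model that is differentiable in quadratic mean with score $S$, the derivative of $\psi(u)$ is $E[Se^{\mathrm iu\cdot Y}]$. Differentiating $D_k=0$ gives $E[S\xi_k]=0$. It remains to prove that every $S\in L^2_0(P)$ orthogonal to $\mathcal N$ belongs to $\mathcal T$.

Let $\mathcal H$ be the space of pairs with $\int\alpha=\int\eta=\int x\eta=0$ and
$$\|(\alpha,\eta)\|_{\mathcal H}^2=\int\alpha(x)^2m(x,x)dx+\int\eta(x)^2m(x,0)dx<\infty .$$
By (9) with $\lambda=0$, the three constraints are continuous in this norm. Thus the pairs of $C_c$ functions in $\mathcal H$ are dense in it, and they lie in $\mathcal D$. Plancherel's theorem, (2) and $\int W_\epsilon<\infty$ give, uniformly in $\lambda\in\Lambda$,
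$$\int\mathcal A(\alpha,\eta)^2e^{2\lambda\cdot y}dy\lesssim\int\alpha^2e^{2\lambda_0x}dx+\int\eta^2(e^{2\lambda_1x}+e^{2\lambda_2x})dx .$$
Integrating against $\mu$ yields
$$\|S_{\alpha,\eta}\|_P\lesssim\|(\alpha,\eta)\|_{\mathcal H},\qquad\text{and hence }S_{\alpha,\eta}\in\mathcal T\text{ for all }(\alpha,\eta)\in\mathcal H. \tag{10}$$

**Step 2: Solving the linearized identities.** Fix $S\in L^2_0(P)$ orthogonal to $\mathcal N$, and let $w=Sp$. Constants may now depend on $S$. By (9) and the Cauchy–Schwarz inequality, $w^{\rm ft}$ is holomorphic on the tube $\mathbb R^2-\mathrm i\Omega$. It is bounded when $\lambda$ stays in a compact subset of $\Omega$.

Put $A=w^{\rm ft}/\psi$. By continuity, the linearizations of (3) and (4) in the direction $w^{\rm ft}$ hold at all real arguments. Near the origin they say that $A$ is symmetric, and that its sums over the two triples of points in (3) agree. The coefficient of $t^3$ in the difference of these sums gives
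$$\partial_1\partial_2(\partial_1-\partial_2)A=0 .$$
Both properties extend analytically to the part of the tube where $\varphi_X(z_0)\ne0$.

For fixed $z_1$, the admissible $z_2$ form a strip minus a discrete set, which is connected. Hence $\partial_1(\partial_1-\partial_2)A=b''(z_1)$, where $b$ is holomorphic on the whole strip of values of $z_1$. We normalize $b(0)=b'(0)=0$. By symmetry, $(\partial_1-\partial_2)A$ vanishes at the origin and has $z_2$-derivative $-b''(z_2)$. It therefore equals $b'(z_1)-b'(z_2)$.

Consequently the holomorphic function
$$\frac{w^{\rm ft}(z)}{\varphi_\epsilon(z_1)\varphi_\epsilon(z_2)}-\varphi_X(z_0)\{b(z_1)+b(z_2)\}$$
is annihilated by $\partial_1-\partial_2$. Since the tube is convex, it is a holomorphic function $a(z_0)$. Thus
$$w^{\rm ft}(z)=\varphi_\epsilon(z_1)\varphi_\epsilon(z_2)\,a(z_0)+\psi(z)\{b(z_1)+b(z_2)\}. \tag{11}$$
We have $a(0)=E[S]=0$. Since $S$ is real, $a(-u)=\overline{a(u)}$ and $b(-u)=\overline{b(u)}$.

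On a small polydisc of fixed radius around $(u-\mathrm i\lambda_1,-u-\mathrm i\lambda_2)$ we have $|\psi|\gtrsim W_\epsilon(u)\gtrsim e^{-C|u|}$, because $\varphi_X(-\mathrm i\lambda_0)>0$. Cauchy's estimate shows that $b$ grows at most exponentially on closed substrips. By (11) with $u_2=0$, so does $a$.

**Step 3: Bounds on $a$ and $b$.** Let $\mathcal E_\lambda=\int|w^{\rm ft}(u-\mathrm i\lambda)|^2du$. We claim that, uniformly in $\lambda\in\Omega$,
$$\sum_{j=1}^2\int|b(u-\mathrm i\lambda_j)|^2\frac{W_\epsilon(u)M(u)}{\langle u\rangle^2}du+\int|a(u-\mathrm i\lambda_0)|^2\frac{W_\epsilon(u)}{\langle u\rangle^2}du\lesssim1+\mathcal E_\lambda. \tag{12}$$

Choose $\tau>0$ such that $|\varphi_X(s-\mathrm i\lambda_0)|$ is bounded below for $|s|\le2\tau$ and $\lambda\in\Lambda$. In case (a) of E(ii), take $(u_1,u_2)=(u,-u-s)$. In case (b), take $(u_1,u_2)=(u,s)$. In both cases $|\psi(z)|^2\gtrsim\omega(u):=W_\epsilon(u)M(u)$ for $|s|\le2\tau$. Moreover, by (11), $A(z)$ has the form required in Lemma 2, with $B(u)=b(u-\mathrm i\lambda_1)$. Hence, for some $c,d$ depending on $\lambda$,
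$$\int|b(z_1)-cz_1-d|^2\omega(u_1)\langle u_1\rangle^{-2}du_1\lesssim\mathcal E_\lambda .$$

By Cauchy's theorem, the horizontal line integrals of $b(z)e^{-z^2}$ and $b(z)ze^{-z^2}$ do not depend on the line. The corresponding integrals for $cz+d$ are $d\sqrt\pi$ and $c\sqrt\pi/2$. Since $\omega(u)\gtrsim e^{-C|u|}$, the Cauchy–Schwarz inequality gives $|c|^2+|d|^2\lesssim1+\mathcal E_\lambda$. As $\omega$ is integrable, this proves the bound for $j=1$. The bound for $j=2$ follows by symmetry.

For $|u_2|\le1$, (11) gives
$$|a(z_0)|^2W_\epsilon(u_0)\lesssim|w^{\rm ft}(z)|^2+\omega(u_1)\{|b(z_1)|^2+|b(z_2)|^2\}.$$
Multiplying by $\langle u_0\rangle^{-2}$ and integrating over this strip completes the proof of (12).

**Step 4: A joint cutoff.** For $U\ge1$, let $\chi(z)=e^{-z^2/U^2}$ and $\chi_j=\chi(z_j)$. Define real functions $\alpha_U,\eta_U$ by
$$\alpha_U^{\rm ft}=a\chi,\qquad\eta_U^{\rm ft}=\varphi_\epsilon b\chi .$$
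By the growth bounds of Step 2 and a shift of contour, these formulas hold throughout the open strips. Also $\int\alpha_U=\int\eta_U=\int x\eta_U=0$. Let $w_U=\mathcal A(\alpha_U,\eta_U)$. We show that
$$\int|w_U^{\rm ft}(u-\mathrm i\lambda)|^2du\lesssim1+\mathcal E_\lambda\qquad\text{uniformly in }U\ge1,\ \lambda\in\Omega. \tag{13}$$

On the strips, $|\chi|\lesssim1$ and $|\chi'(z)|\lesssim\langle\operatorname{Re}z\rangle^{-1}$, uniformly in $U$. Let $\Gamma_j$ be the region where $|u_j|$ is the smallest of $|u_0|,|u_1|,|u_2|$. On $\Gamma_j$ the other two differ by a factor of at most $2$. By symmetry it is enough to treat $\Gamma_0$ and $\Gamma_1$.

On $\Gamma_0$ we write
$$w_U^{\rm ft}=\chi_1w^{\rm ft}+\varphi_\epsilon(z_1)\varphi_\epsilon(z_2)(\chi_0-\chi_1)a(z_0)+\psi(z)(\chi_2-\chi_1)b(z_2).$$
The first term contributes $O(\mathcal E_\lambda)$. For the second, fix $u_0$ and use
$$W_\epsilon(u_2)\le W_\epsilon(u_0),\qquad\int_{|u_1|\ge|u_0|}W_\epsilon(u_1)du_1\lesssim\langle u_0\rangle^{-2}.$$
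Its contribution is then bounded by the last integral in (12).

For the third term, $\chi$ is even and $u_2$ and $-u_1$ have the same sign. Hence $|\chi_2-\chi_1|\lesssim\langle u_0\rangle/\langle u_2\rangle$, and the contribution is at most a constant times
$$\int|b(z_2)|^2\frac{W_\epsilon(u_2)}{\langle u_2\rangle^2}\Big\{\int_{|u_0|\le|u_1|}\langle u_0\rangle^2W_x(u_0)W_\epsilon(u_1)du_1\Big\}du_2 .$$
By (5) the inner integral is $O(M(u_2))$, so (12) applies.

On $\Gamma_1$ we write instead
$$w_U^{\rm ft}=\chi_0w^{\rm ft}+\psi(z)(\chi_1-\chi_0)b(z_1)+\psi(z)(\chi_2-\chi_0)b(z_2).$$
For the second term, use $W_x(u_0)\le M(u_1)$ and $\int_{|u_2|\ge|u_1|}W_\epsilon(u_2)du_2\lesssim\langle u_1\rangle^{-2}$. For the third, use $|\chi_2-\chi_0|\lesssim\langle u_1\rangle/\langle u_2\rangle$ and integrate out $u_1$ by (5). Both contributions are bounded by (12). This proves (13).

**Step 5: Passage to the limit.** For $\lambda\in\Lambda$ and $0<t<1$ we have $t\lambda\in\Omega$ and
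$$\mathcal E_{t\lambda}\lesssim\int w^2(1+e^{2\lambda\cdot y})dy .$$
Apply (13) at $t\lambda$, use Plancherel's theorem, let $t\uparrow1$ by Fatou's lemma, and integrate against $\mu$. Since $m$ is bounded below, this gives
$$\sup_U\|w_U/p\|_P^2\lesssim1+\int w^2m<\infty .$$

For fixed $U$ we have $|\chi|^2\le C_UW_\epsilon M\langle u\rangle^{-2}$ on the strips. The same argument applied to (12) therefore gives $(\alpha_U,\eta_U)\in\mathcal H$. By (10), $w_U/p\in\mathcal T$.

As $U\to\infty$, $w_U^{\rm ft}(u)\to w^{\rm ft}(u)$ for every real $u$. Trigonometric polynomials are dense in $L^2(P)$, so $w_U/p\to S$ weakly. A closed subspace is weakly closed, and hence $S\in\mathcal T$.

**Step 6: The Gaussian case.** Here $\nu\lesssim f_X$ and $\nu'\lesssim f_\epsilon$, so the scores are bounded. Orthogonality to $\mathcal N$ follows as in Step 1. Let $Z_0,Z_1,Z_2$ be the standardized $X,\epsilon_1,\epsilon_2$. We have
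$$S_{\alpha,\eta}=E\Big[\frac{\alpha}{f_X}(X)+\frac\eta{f_\epsilon}(\epsilon_1)+\frac\eta{f_\epsilon}(\epsilon_2)\,\Big|\,Y\Big].$$
The ratios $\alpha/f_X$ are dense among square integrable functions of $X$ with mean zero. The ratios $\eta/f_\epsilon$ are dense among those of $\epsilon$ orthogonal to $1$ and $\epsilon$. Thus $\mathcal T$ is the closed span of
$$S_k^X=E[H_k(Z_0)\mid Y]\quad(k\ge1),\qquad S_k^\epsilon=E[H_k(Z_1)+H_k(Z_2)\mid Y]\quad(k\ge2). \tag{14}$$

Let $S\in L_0^2(P)$ be orthogonal to $\mathcal N$, with Hermite expansion $S=\sum_kS_k$ by total degree in $Y$. The injective map $S\mapsto(Sp)^{\rm ft}/\psi$ sends $S_k$ to the degree $k$ term of the Taylor series of $A$. By the local computation in Step 2, that term is a linear combination of $(u_1+u_2)^k$ and, if $k\ge2$, of $u_1^k+u_2^k$. Up to nonzero constants, these are the images of $S_k^X$ and $S_k^\epsilon$. Hence each $S_k$ belongs to $\mathcal T$, and so does $S$. ∎

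### A.2. Proof of Theorem 2

Let $\pi_n=(E[\xi\xi']+K^{-1}I)^{-1}E[\xi\ell_n]$. We first show that
$$\|\pi_n'\xi-(\ell-\ell^*)\|_P\to0. \tag{15}$$
The map from $\ell_n$ to $\pi_n'\xi$ is a linear contraction of $L^2(P)$, so for this purpose we may replace $\ell_n$ by $\ell$. Then $\pi_n$ minimizes $\|\ell-\pi'\xi\|_P^2+|\pi|^2/K$. Each fixed finite combination of the $\xi_k$ is eventually feasible, with a penalty tending to zero. Hence $\|\ell-\pi_n'\xi\|_P\to\|\ell^*\|_P$, and (15) follows from Pythagoras' theorem.

Each $D_k$ is a polynomial of degree at most three in at most six values of $\psi$ and their conjugates. Uniformly in $k$, therefore,
$$E|D_k(\hat\psi)-P_n\xi_k|\lesssim n^{-1},\qquad E\sup_y|\hat\xi_k(y)-\xi_k(y)|^2\lesssim n^{-1}.$$
The $\xi_k$ are uniformly bounded, $\|\ell_n\|_P$ is bounded, and both inverse matrices have norm at most $K$. With Assumption L, these facts give $|\pi_n|\lesssim K^{1/2}$ and $|\hat\pi-\pi_n|=O_p(n^{-c'})$ for some $c'>0$. Since $|D(\hat\psi)|=O_p((K/n)^{1/2})$,
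$$\hat\pi'D(\hat\psi)=P_n\pi_n'\xi+o_p(n^{-1/2})=P_n(\ell-\ell^*)+o_p(n^{-1/2}),$$
where the last equality uses (15) and Chebyshev's inequality. The same bounds and Markov's inequality give $P_n(\hat\ell-\hat\pi'\hat\xi-\ell^*)^2=o_p(1)$. This proves (i).

For (ii), Theorem 1 shows that $\ell^*$ is the projection of $\ell$ on $\mathcal T$. Hence $\dot\theta=E[\ell^*S_{\alpha,\eta}]$ on $\mathcal D$, and $\mathcal V=\|\ell^*\|_P^2$. Regularity follows from (i) and Le Cam's third lemma. ∎

### A.3. Proof of Lemma 1

Let $G=g^*\varphi_X$ for $\theta_X$ and $G=g^*\varphi_\epsilon$ for $\theta_\epsilon$, so that $\theta=\int G$. The smoothness assumptions give $\langle u\rangle^{\kappa+1}G\in L^2$. For $\theta_X$ they also give $g^*/\varphi_\epsilon\in L^2$. Put $U_n=n^{1/(2\kappa+1)}$. For fixed $c,C>0$, the Cauchy–Schwarz inequality yields
$$\int_{|u|>cU_n}|G|=o(n^{-1/2}),\qquad\frac1n\int_{|u|\le CU_n}|G|\langle u\rangle^{2\kappa+1}=o(n^{-1/2}). \tag{16}$$
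For the second bound, first split the integral at a large fixed value of $|u|$.

**Step 1: The linear terms.** The measure $E[(1+R_k^2)\mathbb I\{T_k\in\cdot\}]$ has a bounded density. To see this, integrate out $\epsilon_2$ when $k=1$ and $X$ when $k=2$. Moreover $|h_k|\lesssim\langle v\rangle^\kappa$, $|h_1c_1|\le1$, $|q|\lesssim1$ and $E[\zeta(v)]=0$. Plancherel's theorem gives, for nonrandom $F$,
$$E\Big|\int F\zeta\Big|^2\lesssim\int|F|^2\langle v\rangle^{2\kappa},\qquad E\Big|\int F(u)\{e^{\mathrm iuY_2}-c_2(u)\}du\Big|^2\lesssim\int|F|^2. \tag{17}$$
For the last term of $\zeta$ we used $(\int|F|)^2\lesssim\int|F|^2\langle v\rangle^{2\kappa}$. Hardy's inequality gives
$$\int_0^\infty\Big(\int_v^\infty|G|\Big)^2\langle v\rangle^{2\kappa}dv\lesssim\int|G|^2\langle u\rangle^{2\kappa+2}du<\infty,$$
and likewise on the negative half-line. By Fubini's theorem, (17) and dominated convergence, $\ell^J$ converges in $L^2(P)$.

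**Step 2: The cutoff.** Fix one half of the sample, drop its index, and write $P^\circ$ for its empirical mean. Let $e(v)=\sum_k|\hat c_k(v)-c_k(v)|$. The fourth moments of $\hat c_k-c_k$ and of its derivative are $O(n^{-2})$. Sobolev's inequality on unit intervals gives, for every fixed $C$,
$$\sup_{|v|\le CU_n}e(v)=O_p(U_n^{1/4}n^{-1/2})=o_p(U_n^{-\kappa}).$$
Thus $\hat Q/Q\to1$ uniformly on this range, in probability. Since $\int_0^U1/Q\asymp U^{2\kappa+1}$ for $U\ge1$, we can fix $c,C$ so that $cU_n\le\hat U\le CU_n$ with probability tending to one. Suprema below are over $|u|\le CU_n$.

**Step 3: Linearization of $\log\hat\varphi_\epsilon$.** Put
$$\Delta(u)=\int_0^u(\hat q-q),\qquad\Delta_0(u)=P^\circ\int_0^u\zeta .$$
We have the exact identity $\hat q-q=\sum_k\hat h_k(\hat d_k-q\hat c_k)$. With $r_k(v)=P^\circ[\{\mathrm iR_k-q(v)\}e^{\mathrm ivT_k}]$, it gives
$$\hat q-q-P^\circ\zeta=\sum_k(\hat h_k-h_k)r_k-\mathrm i(\hat h_1\hat c_1-h_1c_1)P^\circ R_1 .$$
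By Step 2, with probability tending to one, both $|\hat h_k-h_k|$ and $|\hat h_1\hat c_1-h_1c_1|$ are at most a constant times $\langle v\rangle^{2\kappa}e(v)$. On that event,
$$|\Delta(u)-\Delta_0(u)|\lesssim\Xi(u):=\int_{|v|\le|u|}\langle v\rangle^{2\kappa}e(v)\{|r_1(v)|+|r_2(v)|+|P^\circ R_1|\}dv .$$
By (17) and the Cauchy–Schwarz inequality,
$$E|\Delta_0(u)|^2+E[\Xi(u)]\lesssim\langle u\rangle^{2\kappa+1}/n. \tag{18}$$
In particular $\sup\Xi=O_p(1)$.

Next, $|\zeta(v)|\lesssim\langle v\rangle^\kappa(1+|R_1|+|R_2|)$. Together with (17), this gives
$$E|\Delta_0(u)-\Delta_0(u')|^4\lesssim\frac{U_n^{4\kappa}|u-u'|^2}{n^2}+\frac{U_n^{4\kappa}|u-u'|^4}{n^3}\lesssim\frac{|u-u'|^2}{U_n^2}.$$
Kolmogorov's criterion yields $\sup|\Delta_0|=O_p(1)$, and hence $\sup|\Delta|=O_p(1)$. It follows that, uniformly in $u$,
$$|e^{\pm\Delta}-1\mp\Delta_0|\le O_p(1)\,(|\Delta_0|^2+\Xi).$$
Combining this with (16) and (18), we obtain
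$$\int_{|u|\le\hat U}Ge^{\pm\Delta}-\theta=\pm\int_{|u|\le CU_n}G\Delta_0+o_p(n^{-1/2}). \tag{19}$$
Here the random cutoff in the linear term was replaced by $CU_n$, at a cost of at most $\sup|\Delta_0|\int_{|u|>cU_n}|G|$. By Step 1, the linear term equals the empirical mean of its $L^2(P)$ limit, up to $o_p(n^{-1/2})$.

**Step 4: Conclusion.** For $\tilde\theta_\epsilon$, use (19) with the plus sign and average over the two halves. For $\tilde\theta_X$, use the minus sign. There is then one more term,
$$\int_{|u|\le\hat U}\frac{g^*}{\varphi_\epsilon}e^{-\Delta}(\check c_2-c_2)\,du,$$
where $\check c_2$ comes from the other half. Given the first half, its difference from $\int(g^*/\varphi_\epsilon)(\check c_2-c_2)du$ has mean zero. By (17), the conditional variance is at most a constant times
$$\frac1n\int\Big|\frac{g^*}{\varphi_\epsilon}\Big|^2\,\big|e^{-\Delta}\mathbb I\{|u|\le\hat U\}-1\big|^2du .$$
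This is $o_p(n^{-1})$, because $g^*/\varphi_\epsilon\in L^2$, $\sup|\Delta|=O_p(1)$, and $\Delta\to0$ in probability uniformly on compact sets. The linear expansion follows.

Finally, take $\ell_n=\ell^J$ with $J=\log n$. By Sobolev's inequality, the uniform errors of $\hat c_k$ and $\hat d_k$ on $[-J,J]$ are $O_p((J/n)^{1/2})$. All denominators there are bounded below by a negative power of $J$, with probability tending to one, and $g^*\in L^1$. Hence
$$|\hat\ell(y)-\ell_n(y)|\le(1+|y|)\,O_p(J^Cn^{-1/2})$$
for some $C$, uniformly in $y$. This completes the verification of Assumption L. ∎

### A.4. Proof of Theorem 3

**Proof of (i).** Fix $J$ and a path. For small $t$, the identity for $q$ in (7) remains valid on $[-J,J]$. Since $d_k=qc_k$ along the path, its derivative at $t=0$ is
$$\dot q=\sum_kh_k(\dot d_k-q\dot c_k)=E[\zeta S_{\alpha,\eta}].$$
Differentiating $\varphi_\epsilon=\exp\int q$ and $\varphi_X=c_2/\varphi_\epsilon$ gives
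$$E[\ell_X^JS_{\alpha,\eta}]=\int_{|u|\le J}g^*\alpha^{\rm ft},\qquad E[\ell_\epsilon^JS_{\alpha,\eta}]=\int_{|u|\le J}g^*\eta^{\rm ft}.$$
Letting $J\to\infty$ shows that $E[\ell S_{\alpha,\eta}]=\dot\theta$. The claim follows from Lemma 1 and Theorem 2.

**Proof of (ii) and (iii).** For $g\in L^2$, the map $\dot\theta$ is continuous on $\mathcal H$. By (10) and density, directions in $\mathcal H$ may be used to bound $\mathcal V$ from below. For such directions, $\|S_{\alpha,\eta}\|_P^2$ is at most a constant times the supremum, over $\lambda\in\Lambda$, of the squared $L^2$ norm of (2) on $\mathbb R^2-\mathrm i\lambda$. Fix an integer $k>\kappa$ and let $U\to\infty$.

First take $\eta=0$ and $\alpha^{\rm ft}(z)=(z/U)^{2k}e^{-z^2/U^2}$. Since $W_\epsilon*W_\epsilon\lesssim W_\epsilon$, we have $\|S_{\alpha,0}\|_P^2\lesssim U^{1-2\beta_\epsilon}$. On the other hand, $\|\alpha\|_{H^{-s}}^2\gtrsim U^{1-2s}$. Thus $\|\alpha\|_{H^{-s}}/\|S_{\alpha,0}\|_P\to\infty$ if $s<\beta_\epsilon$.

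Second take
$$b(z)=\mathrm i(z/U)^{2k+1}e^{-z^2/U^2},\qquad\eta^{\rm ft}=\varphi_\epsilon b,\qquad\alpha^{\rm ft}=-\varphi_Xb .$$
This moves the phases of $\varphi_X$ and $\varphi_\epsilon$ in opposite directions, and (2) becomes $\psi(z)\{b(z_1)+b(z_2)-b(z_0)\}$. The function $b$ is odd, and on the strips
$$|b'(z)|\lesssim U^{-1}\min\{1,\langle\operatorname{Re}z\rangle/U\}^{2k}.$$
On the region $\Gamma_j$, for $j=0,1$, it follows that
$$|b(z_1)+b(z_2)-b(z_0)|\lesssim\langle u_j\rangle\,U^{-1}\min\{1,\langle u_2\rangle/U\}^{2k}.$$
Integrating out $u_1$ by (5), and treating $\Gamma_2$ by symmetry, we get
$$\|S_{\alpha,\eta}\|_P^2\lesssim U^{-2}\int\langle u\rangle^{-2\kappa}\min\{1,\langle u\rangle/U\}^{4k}du\lesssim U^{-2\kappa-1}.$$
Integration over $[U,2U]$ gives $\|\eta\|_{H^{-s}}^2\gtrsim U^{1-2\beta_\epsilon-2s}$. Under the additional condition in (iii), it also gives $\|\alpha\|_{H^{-s}}^2\gtrsim U^{1-2\beta_x-2s}$. The ratios of these norms to $\|S_{\alpha,\eta}\|_P$ diverge when $s<\kappa+1-\beta_\epsilon$ and $s<\kappa+1-\beta_x$, respectively.

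In each case covered by (ii) or (iii), the functionals $g\mapsto\dot\theta/\|S_{\alpha,\eta}\|_P$ therefore have unbounded norms on $H^s$. By the Banach–Steinhaus theorem, $\mathcal V=\infty$ on a dense $G_\delta$ set.

It remains to exclude regular estimators for such $g$. The map $\mathcal A$ is injective on $\mathcal D$ and on $\mathcal H$. Indeed, if (2) vanishes, divide by $\psi$ near the origin and apply $\partial_1-\partial_2$. This shows that $\eta^{\rm ft}/\varphi_\epsilon$ is affine there, and hence zero by the constraints on $\eta$. Then $\alpha^{\rm ft}$ also vanishes near the origin, and analyticity gives $\alpha=\eta=0$.

Each element of $\mathcal D$ is a difference of two path directions. By injectivity, $\dot\theta$ is a linear function of the score on their span, so the convolution theorem applies to the cone they generate. The limit law of a regular estimator would thus have normal factors of arbitrarily large variance. Its characteristic function would vanish away from zero, which is impossible. ∎

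### A.5. Proof of Theorem 4

Observing $Y$ is equivalent to observing $\Pi Z$, where $Z=(Z_0,Z_1,Z_2)'$ and $\Pi$ is the orthogonal projection with kernel spanned by $(\sigma_x^{-1},-\sigma_\epsilon^{-1},-\sigma_\epsilon^{-1})'$. Its entries are
$$\Pi_{00}=r,\quad\Pi_{11}=\Pi_{22}=1-\frac r2,\quad\Pi_{12}=-\frac r2,\quad\Pi_{01}=\Pi_{02}=\sqrt{\frac{r(1-r)}2}.$$
Put $F_i(t)=E[e^{tZ_i-t^2/2}\mid Y]$. Then $E[F_i(s)F_j(t)]=e^{st\Pi_{ij}}$. Expanding in $s$ and $t$ shows that $E[H_k(Z_i)\mid Y]$ and $E[H_l(Z_j)\mid Y]$ have inner product $\Pi_{ij}^k$ if $k=l$, and zero otherwise.

The scores in (14) of different degrees are thus orthogonal, and
$$\|S_k^X\|_P^2=r^k,\qquad E[S_k^XS_k^\epsilon]=2\Pi_{01}^k,\qquad\|S_k^\epsilon\|_P^2=2(\Pi_{11}^k+\Pi_{12}^k).$$
For $k\ge2$, the squared distance from $S_k^X$ to the line spanned by $S_k^\epsilon$ is
$$r^k\Big\{1-\frac{2(1-r)^k}{(2-r)^k+(-r)^k}\Big\}.$$
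The derivative of $\theta_X$ is $g_k$ in the direction of $S_k^X$ and zero in that of $S_k^\epsilon$. Both the derivative and the score are continuous in the $L^2$ norms of $\alpha/f_X$ and $\eta/f_\epsilon$. The supremum defining $\mathcal V$ may therefore be taken over finite Hermite sums, which gives the stated formula. Omitting the $S_k^\epsilon$ gives $\mathcal V_0$.

Finally, $(2-r)^k-r^k\ge2^k(1-r)^k$, so the expression in braces lies between $1-2^{1-k}$ and $1$. This proves $\mathcal V_0\le\mathcal V\le2\mathcal V_0$. For $k=2$ its reciprocal is $1+(1-r)^2$, which tends to $2$ as $r\to0$. ∎
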